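\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{\large\textbf{When Can Strategic Answers to Sensitive Survey Questions\\ Identify Prevalence?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiple response technique (MRT) of An and Liu (2020) recovers the prevalence of a sensitive trait from three direct questions, provided that the answers are independent given the trait. We ask when strategic respondents supply such answers. In our model, carriers of the trait weigh lying costs against a stigma that depends on an observer's posterior, and non-carriers are truthful. The costs are independent across questions and have unknown continuous distributions with full support. Within a class of increasing analytic stigma functions that includes the bounded ones, there is a dichotomy. If stigma is affine in the posterior log-odds, MRT with three informative questions identifies prevalence, however much lying takes place. Otherwise every finite survey design, including list experiments and randomized response, fails to point identify prevalence on an open and dense set of populations. When stigma is linear in the posterior probability and cost densities are continuous and positive, the MRT estimand converges to $(2-\sqrt2)/4\approx14.6\%$ as lying becomes cheap, whatever the true prevalence.
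\end{abstract}

\section{Introduction}

People who answer questions about stigmatized behavior care about what their answers reveal. The traditional remedy is to veil the answers, by randomized response \citep{warner} or by list experiments \citep{rf}. \citet{anliu} propose to model the misreporting instead. Their multiple response technique (MRT) asks three direct questions and recovers the prevalence of the trait from the joint distribution of the answers, using the method of \citet{hu}. Misreporting on each question may be arbitrary. What the technique needs is that the answers be independent given the trait and the covariates.

This is a restriction on behavior. A respondent chooses her three answers together, and the observer reads them together. The price of an incriminating answer therefore depends on the other two. Even if her true answers and her costs of lying are independent across questions, her reports need not be. We ask which image concerns make MRT valid, and whether a different survey can succeed when MRT fails.

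We begin with a model that is favorable to the researcher. Non-carriers of the trait tell the truth. Carriers have true answers and lying costs that are independent across questions, and they suffer a stigma that increases with the observer's posterior. The stigma function is known and analytic, and either it or its slope in the log-odds has bounded variation. The cost distributions are continuous with full support and are otherwise unknown. Equilibrium is unique under every finite survey design.

Our first result is positive. If stigma is affine in the posterior log-odds, carriers lie independently across questions. MRT with three informative questions then identifies prevalence exactly, without knowledge of the strength of the stigma or of the costs.

Our main result is that this is the only case in which any finite survey works. Fix another stigma function in the class, any finite number of questions, and any finite scheme for grouping respondents and veiling their answers. On an open and dense set of populations, every nearby value of prevalence fits the data exactly. This holds even if the researcher knows the distribution of the true answers for both types. In this sense MRT is universal: if some survey identifies prevalence on an open set of populations, three informative direct questions identify it on all of them.

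We then ask what MRT measures when it fails. Suppose that stigma is linear in the posterior probability, the usual specification, and that cost densities are continuous and positive. When lying is cheap, the latent class model fits the data perfectly. Yet its estimand tends to $14.6\%$, regardless of the true prevalence, the accuracy of the questions and the shape of the cost distributions. In an example with constant lying costs, a single distribution of answers is compatible with almost the whole unit interval.

This paper contributes to two literatures. The first studies the incentives of survey respondents. \citet{ljungqvist} analyzes privacy protection with utility-maximizing respondents. The closest work is \citet{bll}, who treat randomized response as a game with lying and stigma aversion and find equilibria that yield low or even negative estimates. \citet{ff} characterize the randomized response designs that support honesty. These papers concern one question and one family of designs. We cover all finite designs and all estimators, and we characterize the preferences under which identification is possible. Our preferences follow \citet{bt} and the lying models of \citet{gks}, \citet{ks} and \citet{anr}. \citet{cf} give experimental evidence that reputation matters when several outcomes are reported together.

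The second literature concerns dependent errors in latent class models. \citet{vacek} and \citet{ad} show that such errors bias the estimates, and An and Liu simulate the effect of an exogenous correlation. \citet{km} obtain identification from a statistical model of reticence. \citet{crt} note that prevalence is unidentified when the two component distributions are unrestricted. In our model all primitives are independent across questions, one component may be known, and the dependence is determined in equilibrium. The same unknown cost distributions are harmless under one family of stigma functions and destroy identification under the others. That the logarithm is the function which respects independence is a familiar theme in the axiomatics of relative entropy \citep{sj,csiszar}. Theorem~\ref{thm:logodds} is an instance of that theme, but those axiomatizations do not address identification.

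Section 2 presents the model. Section 3 gives the identification results, and Section 4 studies the MRT estimand. Section 5 concludes. Proofs are in the Appendix.

\section{A Model of Strategic Misreporting}

\subsection{The respondents}

All statements are conditional on covariates, which we suppress. Let $X^*\in\{0,1\}$ indicate the trait, and let $\delta=\Pr(X^*=1)\in(0,1)$. There are $m$ yes-no questions with true answers $T_1,\dots,T_m$. Write
\[
a_j=\Pr(T_j=1\mid X^*=0),\qquad b_j=\Pr(T_j=1\mid X^*=1).
\]
We take $a_j,b_j\in(0,1)$, so no true answer is a perfect indicator of the trait. We write $a<b$ if $a_j<b_j$ for every $j$, and then call the questions informative.

\begin{asp}\label{asp:costs}
Non-carriers ($X^*=0$) answer truthfully, and their true answers are independent. A carrier pays $C_j>0$ for lying on question $j$. Among carriers, the pairs $(T_j,C_j)$ are independent across $j$.
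\end{asp}

Truthful non-carriers are also assumed in the strategic extension of \citet[Appendix B]{anliu}, and they agree with that paper's estimates for sexual orientation. The independence requirements ensure that MRT would be valid if nobody cared about stigma.

Let $\epsilon_j=(2T_j-1)C_j$, let $F_j$ be its law among carriers, and let $F$ be the product of the $F_j$. The total lying cost of the answers $x\in\{0,1\}^m$ equals $-\epsilon\cdot x$ plus a term that does not depend on $x$. Given $a$, a \emph{population} is a pair $(\delta,F)$. It is \emph{regular} if each $F_j$ is atomless and has support $\R$. We let $\mathcal P(b)$ denote the regular populations with $\Pr(\epsilon_j>0)=b_j$ for all $j$. Populations converge when $\delta$ converges and each $F_j$ converges weakly.

If the observer assigns probability $\mu$ to $X^*=1$, a carrier suffers the stigma $\varphi(\ell)$, where $\ell=\logit\mu=\log\{\mu/(1-\mu)\}$.

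\begin{asp}\label{asp:stigma}
The function $\varphi$ is real analytic on $\R$, $\varphi'>0$, and $\varphi'$ or $\varphi''$ is integrable.
\end{asp}

The first alternative says that stigma is bounded. It covers the stigma $\mu$ and its positive powers. The second covers $\log\mu$, $-\log(1-\mu)$ and the log-odds itself. Assumptions \ref{asp:costs} and \ref{asp:stigma} are maintained throughout.

\subsection{The design of the survey}

A \emph{design} consists of a finite set of instructions and a finite set $\Y$ of records. The respondent receives instruction $r$ with probability $\pi_r>0$, independently of her characteristics. She then chooses $x\in\{0,1\}^m$, and a record is drawn from a known probability vector $Q_r(x)\in\R^{\Y}$. The observer and the researcher see only the record. We discard records that can never occur.

In the \emph{direct survey}, there is one instruction and the record is $x$. MRT uses this design with $m=3$. In a list experiment, $r$ is the group, and the record is the group together with the number of positive answers on its list. In Warner's design, $r$ is the private outcome of a spinner, and the record is $x_1$ or $1-x_1$. Double lists, crosswise questions and finite combinations of all these are also designs. The cost distributions are the same under every instruction, so the researcher may exploit comparisons across groups.

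\subsection{Equilibrium}

Let $P_0$ and $P_1$ be the distributions of the record among non-carriers and carriers. The vector $P_0$ is strictly positive and is determined by $a$ and the design. The researcher observes $P=(1-\delta)P_0+\delta P_1$.

An \emph{equilibrium} is a stigma vector $\sigma\in\R^{\Y}$ and a strictly positive $P_1$ with two properties. First, $P_1$ is generated by carriers who choose, possibly at random,
\begin{equation}\label{eq:br}
x\in\arg\max_{x'}\{\epsilon\cdot x'-Q_r(x')\cdot\sigma\}.
\end{equation}
Second, the observer uses Bayes' rule:
\begin{equation}\label{eq:bayes}
\sigma_y=\varphi(\ell_y),\qquad \ell_y=\log\frac{\delta P_1(y)}{(1-\delta)P_0(y)},\qquad y\in\Y.
\end{equation}

\begin{prop}\label{prop:eq}
Fix $a$ and a design. Every population has at most one equilibrium $(\sigma,P_1)$, and every regular population has one. If regular populations converge to a population that has an equilibrium, their equilibria converge to it.
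\end{prop}
\begin{proof}
See Appendix.
\end{proof}

None of the failures of identification below is therefore caused by multiple equilibria.

\section{Identification}

\subsection{Log-odds stigma}

Let $X$ denote the answers in the direct survey with three questions. For $A\subseteq\{1,2,3\}$ define the central moment $M_A=\E\prod_{j\in A}(X_j-\E X_j)$. Suppose that the answers are independent given $X^*$, and that $\Delta_j=\E(X_j\mid X^*=1)-\E(X_j\mid X^*=0)>0$. Then
\begin{equation}\label{eq:moments}
M_{ij}=\delta(1-\delta)\Delta_i\Delta_j,\qquad M_{123}=\delta(1-\delta)(1-2\delta)\Delta_1\Delta_2\Delta_3 .
\end{equation}
Solving for $\delta$ gives the classical closed form of the MRT estimand \citep[see][]{pj}:
\begin{equation}\label{eq:mrt}
\delta^{\rm MRT}=\frac12\Big(1-\frac{\kappa}{\sqrt{4+\kappa^2}}\Big),\qquad
\kappa=\frac{M_{123}}{\sqrt{M_{12}M_{13}M_{23}}}.
\end{equation}

\begin{thm}\label{thm:logodds}
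Suppose that $\varphi(\ell)=\alpha+\lambda\ell$ with $\lambda>0$, that the population is regular, and that $a<b$. In the equilibrium of the direct survey the answers are independent given $X^*$. A carrier answers yes to question $j$ with the probability $\beta_j\in(a_j,b_j)$ that uniquely solves
\begin{equation}\label{eq:beta}
\beta_j=\Pr\big(\epsilon_j>\lambda(\logit\beta_j-\logit a_j)\big).
\end{equation}
In particular, $\delta^{\rm MRT}=\delta$ when $m=3$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Independent answers make the log-odds additive across questions. An additive stigma lets the carrier decide on each question separately, and separate decisions produce independent answers. The theorem thus derives Assumptions 3 and 4 of \citet{anliu} from preferences. Lying need not be rare, since every $\beta_j\in(a_j,b_j)$ arises for some cost distribution.

\subsection{All other stigma functions}

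When $\varphi$ is not affine, one might hope to restore identification by adding questions, veiling the answers or comparing groups. The next theorem shows that none of this suffices.

\begin{thm}\label{thm:main}
Suppose that $\varphi$ satisfies Assumption \ref{asp:stigma} and is not affine. Fix any $m$, any $a,b\in(0,1)^m$ and any design. There is an open and dense set $\mathcal O\subseteq\mathcal P(b)$ with the following property. For each $(\delta,F)\in\mathcal O$ and every $\delta'$ sufficiently close to $\delta$, there is a population $(\delta',F')\in\mathcal P(b)$ whose equilibrium generates exactly the same distribution of records. The laws $F'_j$ can be chosen so that $dF'_j/dF_j\to1$ uniformly as $\delta'\to\delta$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

The two populations share the stigma function and the distributions of true answers. They differ only in prevalence and in the lying costs.

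The intuition is as follows. Given her instruction and her other answers, a carrier says yes to question $j$ when $\epsilon_j$ exceeds a threshold. Distinct thresholds probe $F_j$ at distinct points, and each brings a new unknown. A design can gain identifying power only by making thresholds coincide. Under log-odds stigma, the direct survey makes all thresholds for a question coincide, so $F_j$ enters the data through one number. Under any other stigma function, we show that a coincidence which is robust to small changes in the population must survive \emph{every} transformation of the posteriors. Changing $\delta$ while holding the data fixed is one such transformation. The coincidences therefore cannot detect it.

\begin{coro}\label{cor:iff}
Under Assumptions \ref{asp:costs} and \ref{asp:stigma}, the following are equivalent.
\begin{enumerate}
\item[(i)] The stigma is affine in the posterior log-odds.
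\item[(ii)] With three informative direct questions, $\delta^{\rm MRT}=\delta$ in every regular population.
\item[(iii)] For some $a<b$, the answers to three direct questions are independent given $X^*$ throughout a nonempty open subset of $\mathcal P(b)$.
\item[(iv)] For some $m$, $a$, $b$ and some design, $\delta$ is a function of the distribution of records on a nonempty open subset of $\mathcal P(b)$.
\end{enumerate}
\end{coro}
\begin{proof}
See Appendix.
\end{proof}

Theorem \ref{thm:main} concerns point identification. It does not say how long the interval of compatible values is, and a good design may make it short. We now show that the error can be large in the direct survey.

\section{What MRT Estimates}

\subsection{Cheap lies}

Fix a regular population with $m=3$ and $a<b$, and multiply all lying costs by $\eta>0$. Let $t_j>0$ solve $\Pr(\epsilon_j>t_j)=a_j$ for the unscaled costs. Let $\mu(s)$ be the posterior that produces stigma $s$, and define
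\[
\Lambda(s)=-\log\{1-\mu(s)\},\qquad s_0=\varphi(\logit\delta).
\]

\begin{thm}\label{thm:limit}
Suppose that each $F_j$ has a density near $t_j$ that is continuous and positive at $t_j$, and that $\Lambda''(s_0)>0$. For all small $\eta$, the equilibrium distribution of answers in the direct survey is exactly a mixture of two product distributions. Their response probabilities are interior, and the component with the higher probabilities has weight $\delta^{\rm MRT}$. As $\eta\to0$,
\[
\delta^{\rm MRT}\longrightarrow\frac12\Big(1-\frac{\kappa_0}{\sqrt{4+\kappa_0^2}}\Big),\qquad
\kappa_0=\frac{\Lambda'''(s_0)}{\Lambda''(s_0)^{3/2}}.
\]
In particular, if stigma is linear in the posterior probability, then for every $\delta\in(0,1)$,
\[
\delta^{\rm MRT}\longrightarrow\frac{2-\sqrt2}{4}=0.1464\ldots
\]
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Under log-odds stigma the formula returns $\delta$, as it must. Under the stigma $1-(1-\mu)^\gamma$ with $\gamma>0$, we have $\Lambda(s)=-\gamma^{-1}\log(1-s)$ and $\kappa_0=2\sqrt\gamma$. The limit is then $\frac12\{1-\sqrt{\gamma/(1+\gamma)}\}$. For this family, MRT measures the curvature of the stigma function and carries no information on prevalence in the limit. Since the latent class model fits exactly, no goodness-of-fit test can reveal the problem.

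The answers become weakly correlated as $\eta\to0$. The answers studied by An and Liu are strongly correlated, so the proximity of their estimates (11.3\% and 13.3\%) to our constant should not be read as evidence of this effect.

\subsection{An example with constant costs}

The next result requires no limit and allows any number of questions. Let $k\in(0,1)^m$ satisfy $\sum_jk_j<1$, and define
\begin{equation}\label{eq:example}
P(x)=\frac{P_0(x)}{Z\,(1-k\cdot x)},\qquad Z=\sum_x\frac{P_0(x)}{1-k\cdot x},\qquad \delta_*=1-\frac1Z.
\end{equation}

\begin{prop}\label{prop:example}
Consider the direct survey with stigma equal to the posterior probability. For each $\delta_1\in(\delta_*,1)$ there is $b>a$ such that, for every $\delta\in[\delta_1,1)$, the population with constant costs $C_j=(1-\delta)Zk_j$ generates the distribution \eqref{eq:example} in equilibrium.
\end{prop}
\begin{proof}
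See Appendix.
\end{proof}

As $a\to0$ we have $\delta_*\to0$, so the compatible values can fill almost all of $(0,1)$. These populations are not regular. By Proposition \ref{prop:eq}, however, regular populations whose costs are concentrated near these constants generate data arbitrarily close to \eqref{eq:example}.

\section{Conclusions}

We have treated the independence assumption of MRT as a property of equilibrium behavior. In our model it holds robustly if and only if stigma is affine in the log-odds. The same condition is necessary for any finite survey to identify prevalence on an open set of populations. When it fails, MRT can fit the data perfectly and still report a number unrelated to prevalence.

Two directions follow. The shape of the stigma function can be studied in laboratory experiments where the trait is known, and our results single out the shape to test. Outside that case, point identification requires further information, such as restrictions on lying costs or a validation sample. Without it, the natural objective is to choose designs that give short bounds.

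\bigskip
\noindent\textbf{\LARGE Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proofs}

Let $I=\varphi(\R)$, an open interval. Let $H=\exp\circ\,\varphi^{-1}$ on $I$ and $w_y=(1-\delta)P_0(y)/\delta$. Bayes' rule \eqref{eq:bayes} reads $P_1(y)=w_yH(\sigma_y)$.

Two distinct answer vectors tie in \eqref{eq:br} only when $\epsilon$ lies on a hyperplane, which is a null set for a product of atomless laws. Whenever the best response $x_r(\epsilon,\sigma)$ is almost surely unique, we write
\[
K(\sigma;F)=\sum\nolimits_r\pi_r\,\E_F\,Q_r\big(x_r(\epsilon,\sigma)\big).
\]
For regular $F$, this is continuous in $\sigma$ by dominated convergence. We write $(i,z)$ for the answer vector with $x_j=i$ and $x_{-j}=z$ when $j$ is clear from the context.

\paragraph{Proof of Proposition \ref{prop:eq}.}
On $I^{\Y}$ define
\begin{align*}
U(\sigma)&=\sum\nolimits_r\pi_r\,\E\Big[\max_x\{\epsilon\cdot x-Q_r(x)\cdot\sigma\}-\max_x\epsilon\cdot x\Big],\\
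\Phi(\sigma)&=U(\sigma)+\sum\nolimits_yw_y\int_{\varphi(0)}^{\sigma_y}H(s)\,ds.
\end{align*}
The function $U$ is the surplus function of \citet{mcfadden}. Its integrand is continuous in $\epsilon$, convex in $\sigma$, and bounded by $\|\sigma\|_\infty$. Since $H$ is strictly increasing, $\Phi$ is strictly convex.

\emph{Uniqueness.} If $P_1$ is generated by best responses to $\sigma$, then $-P_1$ is a subgradient of $U$ at $\sigma$. An equilibrium $\sigma$ is therefore the unique minimizer of $\Phi$, and it determines $P_1$. For regular $F$, the function $\Phi$ is differentiable, with
\begin{equation}\label{eq:grad}
\partial\Phi/\partial\sigma_y=w_yH(\sigma_y)-K_y(\sigma;F).
\end{equation}
Hence a stationary point is an equilibrium.

\emph{Existence.} Let $F$ be regular, and let $\sigma^L$ minimize $\Phi$ on $[\varphi(-L),\varphi(L)]^{\Y}$. If $\sigma^L_y>\varphi(-L)$, then $w_yH(\sigma^L_y)\le K_y\le1$. So the coordinates of $\sigma^L$ are at most some $\bar\sigma\in I$ that does not depend on $L$, and the upper constraints are slack for large $L$.

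The integrals in $\Phi$ are at least $-\int_{-\infty}^0e^t\varphi'(t)\,dt$, which is finite because $\varphi'$ is integrable or bounded. Comparison with the constant vector $\varphi(0)$ shows that $U(\sigma^L)$ is bounded above. When all coordinates of $\sigma$ are at most $\bar\sigma$, the integrand of $U$ is at least $-\bar\sigma$. It is also at least $-\|\epsilon\|_1-Q_r(x)\cdot\sigma$ for every $x$. Each record has positive probability under some $(r,x)$, so Fatou's lemma gives $U\to\infty$ if a coordinate of $\sigma$ tends to $-\infty$. Hence $\sigma^L$ is bounded.

By full support, every answer vector is then chosen with probability bounded away from zero, and so $K_y(\sigma^L;F)$ is bounded away from zero. A binding lower constraint would require $K_y\le w_ye^{-L}$, which fails for large $L$. Thus $\sigma^L$ is stationary for large $L$.

\emph{Continuity.} Convergence of populations implies pointwise convergence $\Phi_n\to\Phi$. Finite convex functions that converge pointwise on an open convex set converge uniformly on its compact subsets \citep[Theorem 10.8]{rock}. On any small sphere around the minimizer $\sigma$ of $\Phi$, we therefore have $\Phi_n>\Phi_n(\sigma)$ for large $n$. By convexity the minimizer of $\Phi_n$ lies inside the sphere. \hfill$\square$

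\paragraph{Proof of Theorem \ref{thm:logodds}.}
The right side of \eqref{eq:beta} is continuous and strictly decreasing in $\beta_j$. It equals $b_j>a_j$ at $\beta_j=a_j$, and it is less than $b_j$ at $\beta_j=b_j$. So there is a unique root, and it lies in $(a_j,b_j)$.

Let $P_1$ be the product distribution with marginals $\beta_j$. Then \eqref{eq:bayes} gives
\[
\sigma_x=\text{constant}+\lambda\sum\nolimits_jx_j(\logit\beta_j-\logit a_j).
\]
The best response sets $x_j=1$ exactly when $\epsilon_j>\lambda(\logit\beta_j-\logit a_j)$. By independence and \eqref{eq:beta}, this generates $P_1$. We have found an equilibrium, and it is unique by Proposition \ref{prop:eq}. The last claim follows from \eqref{eq:moments} with $\Delta_j=\beta_j-a_j$. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:main}.}
\emph{Step 1: Coincidences among thresholds.} For question $j$, define
\[
v_{rjz}=Q_r(1,z)-Q_r(0,z),\qquad
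\mathcal V_j=\{0\}\cup\{v_{rjz}:\text{all }r,z\}.
\]
The thresholds for question $j$ are the numbers $v_{rjz}\cdot\sigma$. Let $\mathcal C$ be the finite set of all differences $v-v'$ with $v,v'$ in the same $\mathcal V_j$.

For $c\in\mathcal C$, the populations whose equilibrium satisfies $c\cdot\sigma=0$ form a closed subset of $\mathcal P(b)$, by Proposition \ref{prop:eq}. The boundary of a closed set is closed and nowhere dense. Let $\mathcal O$ be the complement of these finitely many boundaries. It is open and dense.

Fix $(\delta,F)\in\mathcal O$, with equilibrium $(\sigma,P_1)$ and log-odds $\ell$. Put
\[
\mathcal C_0=\{c\in\mathcal C:c\cdot\sigma=0\},\qquad W=\mathcal C_0^{\perp}.
\]
By the definition of $\mathcal O$, there is an open ball $B$ around $(\delta,F)$, in a metric for convergence of populations, such that
\begin{equation}\label{eq:ball}
\text{every population in }B\cap\mathcal P(b)\text{ has its equilibrium stigma vector in }W.
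\end{equation}

\emph{Step 2: For every function $g:\R\to\R$, the vector $(g(\ell_y))_{y\in\Y}$ lies in $W$.} We first construct a finitely supported product law $\tilde F$ with the following properties:
\begin{enumerate}
\item[(a)] $(\delta,\tilde F)\in B$, no $\tilde F_j$ has an atom at zero, and $\tilde F_j((0,\infty))=b_j$;
\item[(b)] the best response to $\sigma$ is unique at every support point, under every instruction;
\item[(c)] $K(\sigma;\tilde F)=P_1$.
\end{enumerate}
We use the following fact \citep{richter}. The mean of a bounded random vector is a convex combination of finitely many of the values that it takes on any prescribed event of probability one.

Replace the marginals one at a time. Suppose that best responses to $\sigma$ are almost surely unique under the current product law. By Fubini's theorem, for $F_j$-almost every $t\ne0$ they remain so conditional on $\epsilon_j=t$. Partition $\R$ into finitely many intervals of small $F_j$-mass, with zero as an endpoint. Apply the fact to the vector formed by the indicators of these intervals and the conditional distribution of the record given $\epsilon_j=t$. We obtain a finitely supported law, concentrated on the values of $t$ just described, that preserves the interval masses and $K$. Doing this for each $j$, with fine enough partitions, gives (a)--(c).

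By (b) and finiteness of the support, $K(\cdot\,;\tilde F)$ is constant near $\sigma$. Define $\delta_s$ by $\logit\delta_s=\logit\delta+s$, and let $\sigma^s_y=\varphi(\ell_y+s)$. For small $|s|$, the pair $(\sigma^s,P_1)$ is then the equilibrium of $(\delta_s,\tilde F)\in B$. This population is a limit of members of $B\cap\mathcal P(b)$: spread each atom over a short interval of the same sign, and mix in a small weight of $F_j$. Proposition \ref{prop:eq} and \eqref{eq:ball} give $\sigma^s\in W$. Thus, for each $c\in\mathcal C_0$,
\begin{equation}\label{eq:translates}
\sum\nolimits_yc_y\,\varphi(\ell_y+s)=0
\end{equation}
for small $|s|$, and by analyticity for all $s\in\R$.

Let $\phi$ be an integrable function among $\varphi'$ and $\varphi''$. Because $\varphi$ is not affine, $\phi$ is not identically zero. Differentiate \eqref{eq:translates} and take Fourier transforms in $s$ to obtain
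\[
\hat\phi(\omega)\sum\nolimits_yc_ye^{i\omega\ell_y}=0\qquad\text{for all }\omega\in\R.
\]
The continuous function $\hat\phi$ is nonzero on some interval. The exponential sum vanishes there, and hence everywhere. Exponentials with distinct frequencies are linearly independent, so $c$ sums to zero on each level set of $\ell$. It follows that $\sum_yc_yg(\ell_y)=0$ for every $g$.

\emph{Step 3: Perturbations of the costs.} Let $N$ be the orthogonal complement of $\bigcup_j\mathcal V_j$. Then $N\subseteq W$. Let $W_1$ be the orthogonal complement of $N$ within $W$, and let $\Pi$ be the orthogonal projection onto $W_1$.

Call $(j,h)$ admissible if $h$ is a bounded measurable function whose $F_j$-integral over each of the half-lines $(-\infty,0)$ and $(0,\infty)$ is zero. Define
\[
d(j,h)=\sum\nolimits_r\pi_r\,\E\big[h(\epsilon_j)\,Q_r(x_r(\epsilon,\sigma))\big].
\]
We claim that the vectors $\Pi\,d(j,h)$ span $W_1$.

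Suppose that $\psi\in W_1$ is orthogonal to all of them. Fix $j$, and set
\[
\Gamma(t)=\sum\nolimits_r\pi_r\,\E\big[Q_r(x_r(\epsilon,\sigma))\cdot\psi\mid\epsilon_j=t\big].
\]
Taking $h$ to be $\Gamma$ minus its mean on each half-line shows that $\Gamma$ is $F_j$-almost everywhere constant on each half-line.

For $i=0,1$, let $z^i_r$ maximize $\epsilon_{-j}\cdot z-Q_r(i,z)\cdot\sigma$. The maximizer is almost surely unique. Let $\theta_r$ be the maximum for $i=0$ minus the maximum for $i=1$. The carrier chooses $(1,z_r^1)$ if $\epsilon_j>\theta_r$ and $(0,z_r^0)$ if $\epsilon_j<\theta_r$. Since $(z^0_r,z^1_r,\theta_r)$ depends only on $\epsilon_{-j}$, we have, for $F_j$-almost every $t$,
\[
\Gamma(t)=\text{constant}+\sum\nolimits_r\pi_r\,\E\Big[\{Q_r(1,z_r^1)-Q_r(0,z_r^0)\}\cdot\psi\;\mathbf 1\{\theta_r<t\}\Big].
\]
The right side has one-sided limits everywhere. Since $F_j$ has full support, its jump at each $\tau\ne0$ must be zero.

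We compute this jump. For each pair of values $z_r^0\ne z_r^1$, the variable $\theta_r$ coincides on the corresponding event with a nonconstant affine function of $\epsilon_{-j}$. These events therefore contribute no atom. On the event $z_r^0=z_r^1=z$ we have $\theta_r=v_{rjz}\cdot\sigma$. This event has positive probability, because it occurs whenever the coordinates of $\epsilon_{-j}$ are large in absolute value and have the signs indicated by $z$. Hence
\begin{equation}\label{eq:jump}
0=\sum_{(r,z):\ v_{rjz}\cdot\sigma=\tau}\pi_r\Pr(z_r^0=z_r^1=z)\;v_{rjz}\cdot\psi .
\end{equation}
Any two vectors $v_{rjz}$ in this sum differ by an element of $\mathcal C_0$. As $\psi\in W$, they have the same inner product with $\psi$. The weights are positive, so this inner product is zero.

Thus $v_{rjz}\cdot\psi=0$ whenever $v_{rjz}\cdot\sigma\neq0$. If $v_{rjz}\cdot\sigma=0$, then $v_{rjz}\in\mathcal C_0$ and the same conclusion holds. Since $j$ was arbitrary, $\psi\in N\cap W_1=\{0\}$. This proves the claim.

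\emph{Step 4: The equivalent population.} For $\delta'$ near $\delta$, define
\begin{equation}\label{eq:target}
P_1'=\frac{\delta}{\delta'}P_1+\Big(1-\frac{\delta}{\delta'}\Big)P_0 .
\end{equation}
This vector is strictly positive, and $(1-\delta')P_0+\delta'P_1'=P$. The posterior odds implied by $(\delta',P_1')$ are
\[
e^{\ell'_y}=\frac{(1-\delta)e^{\ell_y}+\delta'-\delta}{1-\delta'},
\]
which depend on $y$ only through $\ell_y$. By Step 2, the vector $\sigma'=(\varphi(\ell'_y))_y$ lies in $W$.

By Step 3, we can choose admissible pairs $(j_i,h_i)$, $i=1,\dots,\dim W_1$, such that the vectors $\Pi\,d(j_i,h_i)$ form a basis of $W_1$. For small $\xi\in\R^{\dim W_1}$, let
\[
dF_j^\xi=\Big(1+\sum\nolimits_{i:\,j_i=j}\xi_ih_i\Big)\,dF_j .
\]
Then $(\delta',F^\xi)\in\mathcal P(b)$. The map
\[
(\xi,\delta')\mapsto\Pi\{K(\sigma';F^\xi)-P_1'\}
\]
is polynomial in $\xi$, with coefficients that are continuous in $\delta'$. It vanishes at $(0,\delta)$. Its derivative in $\xi$ at that point has columns $\Pi\,d(j_i,h_i)$ and is invertible. The implicit function theorem, in its version with a continuous parameter, gives a zero $\xi(\delta')$ with $\xi(\delta')\to0$ as $\delta'\to\delta$. Put $F'=F^{\xi(\delta')}$. If $W_1=\{0\}$, simply put $F'=F$.

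For $\psi\in N$, the number $Q_r(x)\cdot\psi$ does not depend on $x$. So $K(\sigma';F')$, $P_1$, $P_0$ and, by \eqref{eq:target}, $P_1'$ all have the same inner product with $\psi$. Therefore $K(\sigma';F')-P_1'$ is orthogonal to all of $W$.

Let $\Phi'$ be the function $\Phi$ for the population $(\delta',F')$. By \eqref{eq:grad}, its gradient at $\sigma'$ is $P_1'-K(\sigma';F')$. Hence $\sigma'$ minimizes $\Phi'$ on $W\cap I^{\Y}$. For $\delta'$ near $\delta$ we have $(\delta',F')\in B$, so by \eqref{eq:ball} the unrestricted minimizer of $\Phi'$ also lies in $W$. By strict convexity the two minimizers coincide. Thus $(\sigma',P_1')$ is the equilibrium of $(\delta',F')$, and it generates $P$. The $h_i$ are bounded, so $dF_j'/dF_j\to1$ uniformly. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor:iff}.}
Theorem \ref{thm:logodds} shows that (i) implies (ii) and (iii), and (ii) clearly implies (iv). If $\varphi$ is not affine, every nonempty open subset of $\mathcal P(b)$ meets $\mathcal O$. By Theorem \ref{thm:main} it contains two populations with the same records and different prevalence. So (iv) implies (i).

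Finally, suppose that (iii) holds and $\varphi$ is not affine. Choose a point of $\mathcal O$ in the open set, and let $\beta_j$ be the marginals of its product distribution $P_1$. If $\beta_j=a_j$, then $\sigma_x$ does not depend on $x_j$. Carriers then answer question $j$ truthfully, which gives $\beta_j=b_j>a_j$, a contradiction. So $\beta_j\ne a_j$ for all $j$. Under the distribution \eqref{eq:target}, the first two answers have covariance
\[
\frac{\delta}{\delta'}\Big(1-\frac{\delta}{\delta'}\Big)(\beta_1-a_1)(\beta_2-a_2),
\]
which is nonzero for $\delta'\ne\delta$. But $(\delta',F')$ lies in the open set when $\delta'$ is near $\delta$. This contradicts (iii). \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:limit}.}
Let $\E_0$ denote expectation under $P_0$. Put $\nu_j=a_j(1-a_j)$ and $\chi_A(x)=\prod_{j\in A}(x_j-a_j)$. The functions $\chi_A$ form an orthogonal basis under $P_0$. Write $D_jg(z)=g(1,z)-g(0,z)$.

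Let $u(x)=(\sigma_x-s_0)/\eta$. In terms of the unscaled costs, carriers maximize $\epsilon\cdot x-u(x)$. Since $H(s_0)=\delta/(1-\delta)$, equilibrium requires
\begin{equation}\label{eq:ueq}
P_1=K(u;F),\qquad P_1(x)=P_0(x)\,\frac{H(s_0+\eta u(x))}{H(s_0)}.
\end{equation}

\emph{Step 1: $u$ converges to $u^0=\sum_jt_j\chi_j$.} By the definition of $t_j$, we have $K(u^0;F)=P_0$. Adding the two optimality inequalities for each $\epsilon$ gives
\begin{equation}\label{eq:revealed}
\{K(u;F)-K(u^0;F)\}\cdot(u-u^0)\le0,
\end{equation}
with equality only if the best responses to $u$ and $u^0$ agree almost surely.

Let $\rho_\eta(v)=\{H(s_0+\eta v)/H(s_0)-1\}/\eta$. This function is increasing, vanishes at zero, and converges locally uniformly to $vH'(s_0)/H(s_0)$, which has positive slope. By \eqref{eq:ueq} and \eqref{eq:revealed},
\[
\E_0[\rho_\eta(u)(u-u^0)]\le0,\qquad \E_0\,\rho_\eta(u)=0.
\]
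A term of the first sum is negative only if $u(x)$ lies between $0$ and $u^0(x)$. The terms are thus bounded below as $\eta\to0$, and hence also above. When $|u(x)|>1+\|u^0\|_\infty$, the factor $\rho_\eta(u(x))$ has the sign of $u(x)-u^0(x)$ and is bounded away from zero. It follows that $u$ is bounded.

Any limit point $u^*$ satisfies $K(u^*;F)=P_0$ and $\E_0u^*=0$. Equality then holds in \eqref{eq:revealed} for $u^*$, so $u^*$ and $u^0$ induce the same choices almost surely. Taking $\epsilon_{-j}$ large in absolute value and using full support, we get $D_ju^*=D_ju^0$ for all $j$. Hence $u^*=u^0$.

\emph{Step 2: Dependence implied by optimal choice.} Decompose $u=\bar u+n$, where
\[
\bar u=\text{constant}+\sum\nolimits_j\bar t_j\chi_j,\qquad n=\sum\nolimits_{|A|\ge2}n_A\chi_A .
\]
By Step 1, $\bar t_j\to t_j$ and $\|n\|\to0$, where $\|\cdot\|$ is the maximum norm. The distribution $\bar P=K(\bar u;F)$ is a product with marginals $\bar a_j=\Pr(\epsilon_j>\bar t_j)\to a_j$.

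If $|\epsilon_j-\bar t_j|>2\|n\|$, then $x_j$ is the same under $u$ and $\bar u$. This inequality fails for two or more indices with probability $O(\|n\|^2)$. If it fails for $j$ alone, the only change is that the threshold for $\epsilon_j$ moves from $\bar t_j$ to $\bar t_j+D_jn(x_{-j})$. Let $f_j>0$ be the density of $F_j$ at $t_j$. Then, uniformly over $g$ in a bounded set,
\begin{equation}\label{eq:linear}
\E_{P_1}g-\E_{\bar P}g=-\sum\nolimits_jf_j\,\E_0[D_jg\,D_jn]+o(\|n\|).
\end{equation}

In particular the marginals of $P_1$ are $\bar a_j+O(\|n\|)$. For $|A|\ge2$, apply \eqref{eq:linear} to $g=\prod_{j\in A}(x_j-\bar a_j)$. This function has mean zero under $\bar P$ and converges to $\chi_A$. Recentering at the marginals of $P_1$ changes its mean by $O(\|n\|^2)$. The central moments of $P_1$ therefore satisfy
\begin{equation}\label{eq:choice}
M_A(P_1)=-\zeta_An_A+o(\|n\|),\qquad \zeta_A=\sum_{j\in A}f_j\prod_{i\in A\setminus\{j\}}\nu_i>0 .
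\end{equation}

\emph{Step 3: Dependence implied by Bayes' rule.} Expand the second equation of \eqref{eq:ueq} in powers of $\eta u$. Note that $\bar u$ is orthogonal to every $\chi_A$ with $|A|\ge2$, and that $\bar u^2$ is orthogonal to $\chi_{123}$. We obtain
\[
\E_{P_1}\chi_j=O(\eta),\qquad \E_{P_1}\chi_{ij}=O(\eta\|n\|+\eta^2),\qquad \E_{P_1}\chi_{123}=O(\eta\|n\|+\eta^3).
\]
The last two bounds then hold for $M_{ij}(P_1)$ and $M_{123}(P_1)$ as well. Comparing with \eqref{eq:choice} gives $\|n\|=O(\eta\|n\|+\eta^2)+o(\|n\|)$. Using this first, and then \eqref{eq:choice} for $A=\{1,2,3\}$, we conclude that
\begin{equation}\label{eq:nsmall}
\|n\|=O(\eta^2),\qquad n_{123}=o(\eta^2).
\end{equation}

\emph{Step 4: The observed moments.} Since $e^{\Lambda}=1+H$, the observed distribution is
\[
P(x)=P_0(x)\,G(\eta u(x)),\qquad G(v)=\exp\{\Lambda(s_0+v)-\Lambda(s_0)\}.
\]
Let $G_i$ be the $i$th derivative of $G$ at zero, and put $d_j=t_j\nu_j>0$. Expanding $G$ to third order and using \eqref{eq:nsmall} gives
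\[
\E_P\chi_A=\eta^{|A|}\,G_{|A|}\prod\nolimits_{j\in A}d_j+o(\eta^{|A|}),\qquad |A|=1,2,3.
\]
For $|A|=2$ the linear term of the expansion is $O(\eta^3)$. For $|A|=3$ the linear term is $O(\eta|n_{123}|)=o(\eta^3)$ and the quadratic term is $O(\eta^2\|n\|)=O(\eta^4)$.

We have $G_2-G_1^2=\Lambda''(s_0)$ and $G_3-3G_1G_2+2G_1^3=\Lambda'''(s_0)$. The central moments of $P$ are therefore
\[
M_{ij}=\eta^2\Lambda''(s_0)\,d_id_j+o(\eta^2),\qquad M_{123}=\eta^3\Lambda'''(s_0)\,d_1d_2d_3+o(\eta^3).
\]
So the covariances are positive for small $\eta$, and $\kappa\to\kappa_0$ in \eqref{eq:mrt}.

It remains to verify the exact fit. Write $p=\delta^{\rm MRT}$, which converges to a point of $(0,1)$. For $\{i,j,l\}=\{1,2,3\}$ set
\[
\Delta_i=\Big(\frac{M_{ij}M_{il}}{p(1-p)M_{jl}}\Big)^{1/2}=O(\eta).
\]
The numbers $\E X_i-p\Delta_i$ and $\E X_i+(1-p)\Delta_i$ tend to $a_i$, so they lie in $(0,1)$ for small $\eta$. Mix the two product distributions that have these marginals, with weights $1-p$ and $p$. By \eqref{eq:moments}, the mixture has the same means and the same $M_A$ as $P$. These seven moments determine a distribution on $\{0,1\}^3$, so the mixture equals $P$.

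Finally, if the stigma is $\lambda\mu$, then $\Lambda(s)=-\log(1-s/\lambda)$. Hence $\Lambda''>0$ and $\kappa_0=2$ for every $s_0$, and the limit is $\frac12(1-1/\sqrt2)$. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:example}.}
For $\delta\in[\delta_1,1)$ define
\[
\sigma_x=1-(1-\delta)Z(1-k\cdot x),\qquad P_1(x)=\sigma_xP(x)/\delta .
\]
Since $(1-\delta)Z<1$, we have $\sigma_x\in(0,1)$. Also $(1-\sigma_x)P(x)=(1-\delta)P_0(x)$. So $P_1$ is a strictly positive probability vector, $P=(1-\delta)P_0+\delta P_1$, and $\sigma_x$ is the posterior given $x$.

The stigma is additive, with slope $C_j$ in $x_j$. A carrier with $T_j=0$ strictly prefers to say no, and one with $T_j=1$ is indifferent. Every $x\le T$ is therefore optimal.

The all-no vector satisfies $P_1(0)\ge p_*$, where $p_*=\{1-(1-\delta_1)Z\}P(0)>0$ does not depend on $\delta$. Choose $b>a$ with $1-\prod_jb_j\le p_*$. Let carriers with $T\ne(1,\dots,1)$ answer no to every question. Let the remaining carriers choose $x$ with probability
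\[
\frac{P_1(x)-(1-\prod_jb_j)\mathbf 1\{x=0\}}{\prod_jb_j}.
\]
These are best responses, and they generate $P_1$. \hfill$\square$

\end{document}
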